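\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\pf}[1]{\par\vspace{2mm}\noindent PROOF OF #1\par\noindent}
\newcommand{\eop}{\hfill$\Box$\par\vspace{2mm}}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\Large\bf Perfect classification of partially observed functional data under nonignorable missingness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Gaussian curves with a common covariance can be classified without error precisely when the difference $f$ of the class means lies outside the Cameron--Martin space. This article determines what replaces that criterion when fragments of the curve are missing and nothing is assumed about the missingness mechanism. The noise may be any Gaussian process whose Cameron--Martin space is the Sobolev space of order $H+1/2$, where $H>0$. For every $f\in L^2$ and every bound $\varepsilon$ on the missing fraction, we find the minimax misclassification error, up to constant factors in $\varepsilon$ and in the exponent. The answer is governed by the Besov space $B^H_{1,1}$. In particular, the error is zero under every mechanism that reveals a set of positive measure if and only if $f$ coincides with no element of $B^H_{1,1}$ on a set of positive measure. Nonignorable missingness thus moves the threshold for perfect classification by half a derivative. The main tool is a two-sided estimate for the Hamming transport distance between a Gaussian measure and its translates.
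\end{abstract}

\section{Introduction}
In two-group functional classification, a label $Y\in\{0,1\}$ has to be predicted from a random curve $\bchi$. Unlike in the multivariate problem, the optimal error can be zero in nondegenerate models. Suppose that $\bchi=X+Yf$, where $X$ is a centered Gaussian process and the two classes are equally likely. The Bayes error is then $\Phi(-\|f\|_{\cH}/2)$, where $\Phi$ is the standard normal distribution function and $\cH$ is the Cameron--Martin (reproducing kernel) space of $X$. It vanishes exactly when $f\notin\cH$; see Delaigle and Hall (2012) and Berrendero et al. (2018).

Curves are often observed only in part, and the work on classifying them is of roughly two types. Results of type (a) take the observed set to be independent of the curve, so that the data are missing completely at random (MCAR). They include Delaigle and Hall (2013) and Kraus and Stefanucci (2019), who identify the optimal error and show that it can still be zero. Results of type (b) leave the missingness mechanism unrestricted. Working with the finitely many missing patterns of Bugni (2012), Mojirsheibani and Shaw (2018) found the form of the optimal classifier, and Mojirsheibani, Nguyen and Shaw (2018) proposed a kernel rule, based on filtered curves, to estimate it. Their simulations show that informative missingness can even lower the error. Results of type (b) measure a classifier against the Bayes error of the observed data, but they do not say how large that error is. For vector data, departures from MCAR are studied by Sell et al. (2024) and Ma et al. (2024).

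This paper answers the question that lies between (a) and (b): how much discriminating power survives if the missing fragments may depend on the curve in any way? We treat noise of any finite smoothness $H>0$, for which $\cH$ is the Sobolev space of order $H+1/2$. It turns out that missingness can conceal two kinds of signal, those supported on a small set and those of small norm in the Besov space $B^H_{1,1}$, and that it can conceal nothing else. This gives the minimax error for every $f$, as well as a necessary and sufficient condition for perfect classification. For example, take Ornstein--Uhlenbeck noise and a mean difference of exact roughness $\alpha\le1$. Under MCAR any fragment gives zero error. Under an unrestricted mechanism this remains true if $\alpha\le1/2$, whereas if $\alpha>1/2$ it can fail when an arbitrarily small part of the curve is missing.

The closest technical results concern adversarial perturbations of vectors. Bhagoji et al. (2019) and Pydi and Jog (2019) bound the adversarial error by means of couplings, and we use that idea. Delgosha et al. (2021) study Gaussian vectors in which a limited number of coordinates can be altered. They conceal the mean one coordinate at a time, and their upper and lower bounds match for diagonal covariances. Our Lemma \ref{L3} is a multiscale version of that construction. The converse is the main difficulty here. The values of a curve are strongly dependent and one missing fragment disturbs infinitely many scales, yet we must show that the costs of concealing the different scales add up.

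The setup is described in Section \ref{back} and the main results are stated in Section \ref{main}. Examples appear in Section \ref{ex}. The proofs are collected in Section \ref{proofs}.

\section{Partially observed Gaussian curves and the setup}
\subsection{Background}\label{back}
Let $X$ be a centered Gaussian element of $L^2=L^2[0,1]$, let $Y$ be independent of $X$ with $\Prob\{Y=1\}=\Prob\{Y=0\}=1/2$, and put
\[
\bchi=X+Yf,\qquad f\in L^2 .
\]

\noindent{\it Assumption (G).} For some $H>0$, the Cameron--Martin space $\cH$ of $X$ is the Sobolev space $W^{s,2}[0,1]$ with $s=H+1/2$, and the two norms are equivalent.

\vspace{2mm}\noindent
This holds for every stationary process whose spectral density is comparable to $(1+|\xi|)^{-2H-1}$, and so for all Mat\'ern processes. It holds with $H=1/2$ for Brownian motion with an independent Gaussian starting value. Assumption (G) is in force throughout. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the law of $X$, and $\asymp$ means equality up to such constants. Lebesgue measure is denoted by $|\cdot|$.

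The curve is observed on a random set $S\subset[0,1]$, which we identify with its indicator $1_S\in L^2$. A {\it mechanism} is any conditional law of $S$ given $(\bchi,Y)$. (If $f\notin\cH$ then $Y$ is a function of $\bchi$, so a mechanism depends on the curve alone.) A {\it classifier} is a $\{0,1\}$-valued Borel function $\Gamma$ of $(1_S,\bchi1_S)$, and $L^*=\inf_\Gamma\Prob\{\Gamma\ne Y\}$ is the Bayes error of the mechanism. Let $\mathcal M_\varepsilon$ be the class of mechanisms with $|S^c|\le\varepsilon$ almost surely, and define
\[
\underline L(\varepsilon)=\sup_{\mathcal M_\varepsilon}\,\inf_\Gamma\,\Prob\{\Gamma\ne Y\},\qquad
\overline L(\varepsilon)=\inf_\Gamma\,\sup_{\mathcal M_\varepsilon}\,\Prob\{\Gamma\ne Y\}.
\]
In the first quantity the classifier may depend on the mechanism, and in the second it may not.

The following standard observation serves as a benchmark. Suppose that
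\begin{equation}\label{CM}
\mbox{$f$ coincides with no element of $\cH$ on a set of positive measure.}
\end{equation}
For a fixed set $A$ with $|A|>0$, the Cameron--Martin space of $X1_A$ is $\{h1_A:h\in\cH\}$, so $X1_A$ and $(X+f)1_A$ have singular laws. Hence $L^*=0$ under every MCAR mechanism with $|S|>0$. Singularity passes to absolutely continuous measures. The same is therefore true whenever the conditional laws of $S$ are dominated by a single probability measure.

\subsection{The minimax error and perfect classification}\label{main}
Let $\cB$ be the Besov space $B^H_{1,1}[0,1]$. For $H<1$ its norm is
\[
\|g\|_{\cB}=\int|g|+\iint|g(t)-g(t')|\,|t-t'|^{-1-H}\,dt\,dt' .
\]
A description for all $H$ is given in (F2) of Section \ref{proofs}. With $\inf\emptyset=\infty$, put
\[
K(f)=\inf_{g\in\cB}\big\{|\{f\ne g\}|+\|g\|_{\cB}\big\},\qquad
\Lambda(\varepsilon)=\inf\big\{\|h\|_{\cH}:\ h\in\cH,\ K(f-h)\le\varepsilon\big\}.
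\]

These quantities can be computed from the local oscillations of $f$. For $j\ge0$, cut $[0,1)$ at the points $k2^{-j}$, $k\in\mathbb Z$, to obtain the {\it cells} of level $j$ of the first grid. Cut it at the points $1/3+k2^{-j}$ to obtain those of the second grid. Within a grid the partitions are nested, and each cell has at most two children. A cell $Q$ of level $j=j(Q)$ has $2^{-j}/3\le|Q|\le2^{-j}$. Cells of different levels are regarded as distinct. Let $R=\lfloor s\rfloor+1$, let $\cP$ be the space of polynomials of degree less than $R$, and let $\lambda=1/(128R)$. Define
\begin{equation}\label{osc}
\omega(Q)=\inf\big\{a\ge0:\ |\{t\in Q:|f(t)-P(t)|>a\}|\le\lambda|Q|\ \mbox{for some }P\in\cP\big\},
\end{equation}
which is a polynomial version of the local oscillation in Str\"omberg (1979). We add one more cell, the {\it root} $[0,1)$ of level $0$, for which only $P=0$ is allowed in (\ref{osc}). Put $u_Q=2^{j(Q)H}\omega(Q)$. With sums running over all cells, define
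\[
V(t)=\sum_{Q\ni t}u_Q,\qquad E_f=\{t:V(t)<\infty\},\qquad
\Psi_\mu=\int_0^1\min\Big\{\mu,\ \sum_{Q\ni t}\min\big(2^{j(Q)}u_Q^2,\ \mu u_Q\big)\Big\}\,dt .
\]
The first result shows that $\Lambda(\varepsilon)$ takes over the role that $\|f\|_{\cH}$ has for complete curves.

\begin{thm}\label{T1}
Let $f\in L^2$ and $\varepsilon>0$.

{\bf (i)} One has
\[
\tfrac18\exp\{-\Lambda(c\varepsilon)^2/2\}\ \le\ \underline L(\varepsilon)\ \le\ \overline L(\varepsilon)\ \le\ \exp\{-c\,\Lambda(C\varepsilon)^2\}.
\]

{\bf (ii)} For every $\mu\ge1$ one has $\overline L(\varepsilon)\le\exp\{\mu\varepsilon-c\Psi_\mu\}$. If $\mu\varepsilon\ge C\Psi_\mu$, then $\underline L(\varepsilon)\ge\frac18\exp\{-C\Psi_\mu\}$.
\end{thm}

For perfect classification the answer involves no unspecified constants.

\begin{thm}\label{T2}
Let $f\in L^2$.

{\bf (i)} There is a classifier $\Gamma$ such that, under every mechanism, $\Prob\{\Gamma\ne Y,\ |S\setminus E_f|>0\}=0$.

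{\bf (ii)} If $\varepsilon<1-|E_f|$ then $\overline L(\varepsilon)=0$. If $\varepsilon>1-|E_f|$ then $\underline L(\varepsilon)>0$.

{\bf (iii)} Up to null sets, $E_f$ is the largest set that is a countable union of sets on each of which $f$ coincides with an element of $\cB$.

Consequently, $L^*=0$ for every mechanism with $|S|>0$ almost surely if and only if $f$ coincides with no element of $B^H_{1,1}$ on a set of positive measure.
\end{thm}

At the other extreme, one may ask how much has to be missing before the data become useless. Let $m(f)$ be the infimum of $\E|S^c|$ over all mechanisms with $L^*=1/2$. Let $\bar d(f)$ be the infimum of $\E|\{X_0\ne X_1\}|$ over all couplings of $X_0\sim X$ and $X_1\sim X+f$. This is the Hamming transport distance, or Ornstein distance, between the two classes.

\begin{thm}\label{T3}
For every $f\in L^2$,
\[
m(f)\ \asymp\ \bar d(f)\ \asymp\ K(f)\ \asymp\ \int_0^1\min\{1,V(t)\}\,dt .
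\]
\end{thm}

\begin{rem}{\rm
The classifier behind Theorem \ref{T1} is a function of $\bchi1_S$ alone. Equivalently, it uses only the scores $\int_S\bchi\,\psi_k$, $k\geq 1$, in an orthonormal basis, which are the filtered covariates of Mojirsheibani, Nguyen and Shaw (2018). Its guarantee also holds if the curve is altered arbitrarily on an unknown set of measure $\varepsilon$.}
\end{rem}

\begin{rem}{\rm
Our classifiers depend on $f$ and on the covariance, and no claim is made about their computation. This knowledge is unnecessary in the limit of large training samples. The observation $(1_S,\bchi1_S)$ lies in the Hilbert space $L^2\times L^2$. The error of a universally consistent rule on that space, such as the filtered rule of Biau et al. (2005), tends to $L^*$ when the training curves and the new curve share a mechanism. Thus $\underline L(\varepsilon)$ is exactly the worst limiting error of such a rule.}
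\end{rem}

\subsection{Examples}\label{ex}
In this section constants may also depend on $f$. Say that $f$ has {\it exact roughness} $\alpha$ if $\omega(Q)\asymp|Q|^\alpha$ for all cells of the two grids.

\begin{cor}\label{C1}
Let $f$ have exact roughness $\alpha\in(0,H+1/2]$. Then (\ref{CM}) holds, so that $L^*=0$ under every MCAR mechanism with $|S|>0$. Moreover:

{\bf (i)} If $\alpha\le H$, one classifier has zero error under all mechanisms with $|S|>0$.

{\bf (ii)} If $H<\alpha<H+1/2$, then $-\log\underline L(\varepsilon)\asymp-\log\overline L(\varepsilon)\asymp\varepsilon^{\,2-1/(\alpha-H)}$ as $\varepsilon\to0$.

{\bf (iii)} If $\alpha=H+1/2$, then $-\log\underline L(\varepsilon)\asymp-\log\overline L(\varepsilon)\asymp\log(1/\varepsilon)$ as $\varepsilon\to0$.
\end{cor}

\noindent{\it Example (A): Weierstrass functions.}
If $0<\alpha<R$ and $q$ is a large even integer, then $f(t)=\sum_{k\ge0}q^{-k\alpha}\cos(q^kt)$ has exact roughness $\alpha$. The upper bound follows by Taylor expansion of the terms with $q^k|Q|\le1$. For the lower bound, take the least $k$ with $\delta=\pi q^{-k}\le|Q|/(4R)$, and apply the $R$-th difference with step $\delta$ within $Q$. The terms after the $k$-th vanish, and those before it contribute at most $q^{-k\alpha}/2$. The $k$-th term is at least $q^{-k\alpha}$ in absolute value on a third of $Q$. On the other hand, this difference is at most $2^R\omega(Q)$ in absolute value outside a set of measure $(R+1)\lambda|Q|$. Hence $\omega(Q)\ge c|Q|^\alpha$.

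\vspace{2mm}\noindent{\it Example (B): Discretely recorded curves.}
Let $f$ be continuous and as in Corollary \ref{C1}(ii). Suppose that the curve is recorded at $J$ fixed points, of which at most $\varepsilon J$ are missing, so that there are finitely many missing patterns. For small $\varepsilon$, some mechanism still has $L^*\ge\exp\{-C\varepsilon^{2-1/(\alpha-H)}\}$, where $C$ depends neither on $J$ nor on the points. Thus denser recording does not remove the effect. This is verified after the proof of Corollary \ref{C1}.

\section{Proofs}\label{proofs}
We use the Cameron--Martin theorem (Bogachev, 1998), Hoeffding's inequality and Gaussian concentration (Boucheron et al., 2013), and the following facts. See DeVore and Lorentz (1993) for (F1) and (F3), and Frazier and Jawerth (1985) or Triebel (1997, Section 13) for (F2).

\begin{itemize}
\item[(F1)] (Remez.) For a nonzero $P\in\cP$, an interval $I$ and $\delta>0$, the set $\{t\in I:|P(t)|\le\delta\sup_I|P|\}$ has measure at most $C\delta^{1/R}|I|$. Hence, if $|P|\le a$ on a subset of $I$ of measure $|I|/64$, then $\sup_I|P^{(r)}|\le Ca|I|^{-r}$ for all $r$. Together with Fatou's lemma, this shows that the infimum in (\ref{osc}) is attained.
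\item[(F2)] An {\it atom} of level $j\ge0$ is a function $\psi\in C^R[0,1]$, supported in an interval of length at most $3\cdot2^{-j}$, with $\|\psi^{(r)}\|_\infty\le2^{j(r-H)}$ for $r\le R$. One has $\|g\|_{\cB}\asymp\inf\sum_\nu|c_\nu|2^{-j_\nu}$, where the infimum is over all expansions $g=\sum_\nu c_\nu\psi_\nu$ in atoms of levels $j_\nu$. If the supports at each level have bounded overlap, then $\|\sum_\nu c_\nu\psi_\nu\|_{\cH}^2\le C\sum_\nu c_\nu^2$.
\item[(F3)] (Whitney.) Let $\Pi_j$ be the orthogonal projection of $L^2$ onto the functions that belong to $\cP$ on each level-$j$ cell of a grid. Then $\sum_j2^{2js}\|h-\Pi_jh\|_2^2\le C\|h\|_{\cH}^2$.
\end{itemize}

The first three lemmas describe what a mechanism can conceal.

\begin{lem}\label{L1}
There are atoms $\psi_Q$ of level $j(Q)$, supported in the closure of $Q$, such that $f=C\sum_Qu_Q\psi_Q$. The series, summed by increasing level, converges at every point of approximate continuity of $f$, and so almost everywhere.
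\end{lem}
\pf{LEMMA \ref{L1}}
Take $0\le\phi\in C_c^\infty(-1,1)$ with $\sum_k\phi(t-k)=1$. For $i\ge4$ and $0\le k\le2^i$, put $\phi_{i,k}(t)=\phi(2^it-k)$ and $I_{i,k}=\{t\in[0,1]:|2^it-k|<1\}$. Let $P_{i,k}$ be optimal in (\ref{osc}) for the interval $I_{i,k}$, with $1/4$ in place of $\lambda$. Put $f_i=\sum_k\phi_{i,k}P_{i,k}$.

Let $t$ be a point of approximate continuity and let $\delta>0$. For large $i$, we have $|f-f(t)|\le\delta$ on three quarters of each $I_{i,k}$ containing $t$. Then $|P_{i,k}-f(t)|\le2\delta$ on half of $I_{i,k}$, and (F1) gives $f_i(t)\to f(t)$. Next,
\[
f_{i+1}-f_i=\sum_k\ \phi_{i,k}\sum_{|l-2k|\le2}\phi_{i+1,l}\,(P_{i+1,l}-P_{i,k}).
\]
The intervals involved in the $k$-th term lie in an interval of length $3\cdot2^{-i}$. The level-$j$ cut points of different grids are at least $2^{-j}/3$ apart. So these intervals lie in the closure of one cell $Q$ of level $j=i-4$, and each of them has length at least $|Q|/32$.

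Let $P_Q$ attain $\omega(Q)$. Since $\lambda\le1/128$, we have $|f-P_Q|\le\omega(Q)$ on three quarters of each of these intervals. Hence the polynomial chosen for the interval is within $2\omega(Q)$ of $P_Q$ on half of it. By (F1), the $k$-th term is $Cu_Q$ times an atom of level $j$ supported in the closure of $Q$. Each cell receives at most 17 terms, and we add them. The same comparison with $P=0$ assigns $f_4$ to the root.
\eop

\begin{lem}\label{L2}
{\bf (i)} For every $\mu>0$ there is $h\in\cH$ with $\|h\|_{\cH}^2+\mu K(f-h)\le C\Psi_\mu$.

{\bf (ii)} $K(f)\le C\int\min(1,V)$.

{\bf (iii)} For every $\eta>0$ there is $g\in\cB$ with $|E_f\cap\{f\ne g\}|\le4\eta$.
\end{lem}
\pf{LEMMA \ref{L2}}
(i) Put $q_Q=\min(2^{j(Q)}u_Q^2,\mu u_Q)$ and $A=\{\sum_Qq_Q1_Q\le\mu\}$. Keep the cells with $|Q\cap A|\ge|Q|/2$ and discard the others. There are three families of cells (the two grids and the root), and the maximal discarded cells of a family are disjoint. So the discarded cells cover a set of measure at most $6|A^c|$.

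In the series of Lemma \ref{L1}, let $h$ be the sum over the kept cells with $u_Q\le\mu2^{-j(Q)}$, and let $g$ be the sum over the other kept cells. Then $f=h+g$ almost everywhere outside the discarded cells. By (F2),
\[
\|h\|_{\cH}^2+\mu\|g\|_{\cB}\le C\sum_{Q\ {\rm kept}}|Q|\,q_Q\le2C\int_A\sum_Qq_Q1_Q .
\]
Since $\Psi_\mu=\int_A\sum_Qq_Q1_Q+\mu|A^c|$, the claim follows.

(ii) Repeat the argument with $A=\{V\le1\}$, placing all kept cells in $g$.

(iii) Choose $M$ such that $A=\{V\le M\}$ has $|E_f\setminus A|\le\eta$. Keep the cells with $|Q\cap A|\ge\eta|Q|$. Their sum $g$ has $\|g\|_{\cB}\le CM/\eta$, and the discarded cells cover a subset of $A$ of measure at most $3\eta$.
\eop

\begin{lem}\label{L3}
{\bf (i)} For $g\in\cB$ there is a coupling of $X_0\sim X$ and $X_1\sim X+g$ with $\E|\{X_0\ne X_1\}|\le C_1\|g\|_{\cB}$.

{\bf (ii)} Suppose that $f=h+g$ on a set $A$, where $h\in\cH$ and $g\in\cB$. If $\eta>4C_1\|g\|_{\cB}$, there is a mechanism with $|A\setminus S|\le\eta$ almost surely and $L^*\ge\frac18\exp(-\|h\|_{\cH}^2/2)$.
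\end{lem}
\pf{LEMMA \ref{L3}}
(i) For a nonzero $\psi\in\cH$, write $X=\xi\psi/\|\psi\|_{\cH}+X^\perp$, where $\xi$ is standard normal and independent of $X^\perp$. Keep $X^\perp$ fixed and use a maximal coupling of the laws of $\xi$ and $\xi+\|\psi\|_{\cH}$. For any function $g_0$, this couples $X+g_0$ with $X+g_0+\psi$. The two curves differ with probability at most $\|\psi\|_{\cH}$, and only on the support of $\psi$.

Take a nearly optimal expansion $g=\sum c_\nu\psi_\nu$ in (F2), and chain these couplings to obtain $X^{(n)}\sim X+\sum_{\nu\le n}c_\nu\psi_\nu$. Since $\|\psi_\nu\|_{\cH}\le C$,
\[
\E\sum_n|\{X^{(n)}\ne X^{(n-1)}\}|\le C\sum_\nu|c_\nu|2^{-j_\nu}\le C_1\|g\|_{\cB}.
\]
So, almost surely, $X^{(n)}(t)$ is eventually constant for almost every $t$. The limit $X_1$ is a limit in measure, and therefore has the law of $X+g$. Take $X_0=X^{(0)}$.

(ii) Put $X_1'=X_1+(f-h-g)$, which has the law of $X+f-h$ and equals $X_1$ on $A$. Let $r$ be the density of the law of $X+f$ with respect to that of $X_1'$, and let $q=\exp(-\|h\|_{\cH}^2/2)$. By the Cameron--Martin formula, $\Prob\{r(X_1')\ge q\}\ge1/2$. By Markov's inequality, the event
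\[
B=\{r(X_1')\ge q\}\cap\{|\{X_0\ne X_1\}|\le\eta\}
\]
has probability at least $1/4$. The marginals of the measure $\pi=q\,\Prob\{(X_0,X_1')\in\cdot\,,\,B\}$ are bounded above by the laws of $X$ and $X+f$. Complete $\pi$ to a coupling of these two laws.

Draw $(\bchi_0,\bchi_1)$ from this coupling, independently of $Y$, and set $\bchi=\bchi_Y$. Let $S=\{\bchi_0=\bchi_1\}$ if the draw came from $\pi$, and let $S=[0,1]$ otherwise. The first case has probability at least $q/4$. In that case the observation does not depend on $Y$, so every classifier errs with conditional probability $1/2$.
\eop

We now construct the classifiers. Fix one of the two grids and put $\tau_j=2^{-jH}$. For each cell $Q$ of the grid, let $e_{Q,1},\dots,e_{Q,R}$ be a basis of $\cP$ that is orthonormal in $L^2(Q,2^{j(Q)}dt)$, extended by zero outside $Q$. These functions are uniformly bounded. With independent standard normal variables $\xi_{Q,r}$, define
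\[
Z=\sigma\sum_Q\tau_{j(Q)}\sum_{r=1}^R\xi_{Q,r}\,e_{Q,r}.
\]

\begin{lem}\label{L4}
If the constant $\sigma$ is large enough, then $Z$ has the law of $X+X'$ for a centered Gaussian element $X'$ of $L^2$ independent of $X$.
\end{lem}
\pf{LEMMA \ref{L4}}
For $\varphi\in L^2$ we have ${\rm Var}\langle Z,\varphi\rangle=\sigma^2\sum_j2^{-2js}\|\Pi_j\varphi\|_2^2$. With $\Pi_{-1}=0$, the Cauchy--Schwarz inequality and (F3) give
\[
\langle h,\varphi\rangle^2=\Big(\sum_j\langle(\Pi_j-\Pi_{j-1})h,\Pi_j\varphi\rangle\Big)^2\le C\sigma^{-2}\|h\|_{\cH}^2\,{\rm Var}\langle Z,\varphi\rangle .
\]
The supremum of the left side over $\|h\|_{\cH}\le1$ is ${\rm Var}\langle X,\varphi\rangle$. So for $\sigma^2\ge C$ the difference of the two covariance operators is a covariance operator.
\eop

Fix such a $\sigma$. For a bounded continuous functional $G$ on $L^2$, define its {\it gain} $\Delta(G)$ and its smoothed version $\bar G$ by
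\[
\Delta(G)=\E G(Z+f)-\E G(Z),\qquad \bar G(x)=\E G(x+X').
\]
Then $\bar G(X)$ and $\bar G(X+f)$ are conditional expectations of $G(Z)$ and $G(Z+f)$. Also, a bound $|G(x)-G(x')|\le\mu|I\cap\{x\ne x'\}|$ passes from $G$ to $\bar G$. We may therefore work with $Z$.

A {\it weight} is a measurable function $w$ with values in $[0,1]$. For a cell $Q$, a weight $w$ and $\tau>0$, put
\[
\rho_{Q,w,\tau}(y)=\inf_{P\in\cP}\int_Qw\,\min(1,|y-P|/\tau).
\]
Then $\rho_{Q,w,\tau}(x-x')$ is a bounded continuous pseudometric on $L^2$. A {\it $(Q,w,\tau)$-test} is a functional that is 1-Lipschitz for it. Let $T(Q,w,\tau)\ge0$ be the largest gain of such a test; it is attained, by the Arzel\`a--Ascoli theorem.

Three properties will be used repeatedly. First, $T$ increases as $\tau$ decreases, and a sum of tests on disjoint subcells of $Q$ is a test on $Q$. Second, a test $G$ on $Q$ depends only on the restriction of $x$ to $Q$ modulo $\cP$, and its range has length at most $|Q|$. Thus $G(Z)$ and $G(Z+f)$ involve only the coefficients of $Q$ and its descendants, and tests on disjoint cells are independent. Third,
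\begin{equation}\label{rho}
\rho_{Q,w,\tau}(f)\ge\min\{1,\omega(Q)/\tau\}\int_Q(w-1+\lambda).
\end{equation}
Indeed, for $a<\omega(Q)$ and any $P\in\cP$, the set where $|f-P|>a$ has measure more than $\lambda|Q|$. The integral of $w$ over it is at least $\lambda|Q|-\int_Q(1-w)$.

\begin{lem}\label{L5}
If $\int_Qw\ge\kappa|Q|>0$ and $\tau\ge\tau_{j(Q)}$, then $T(Q,w,\tau)\ge c\,\kappa^{2R}\rho_{Q,w,\tau}(f)$. The same holds for the root, with $\cP$ replaced by $\{0\}$.
\end{lem}
\pf{LEMMA \ref{L5}}
The set $\{t\in Q:w(t)\ge\kappa/2\}$ has measure at least $\kappa|Q|/2$. Cut it into $2R$ consecutive pieces of equal measure. Let $t_1,\dots,t_R$ be independent and uniform on the odd-numbered pieces, so that they are at least $\kappa|Q|/(4R)$ apart. Let $Dx$ be $x$ minus its Lagrange interpolant at these points. The Lagrange basis polynomials are bounded by $C\kappa^{1-R}$ on $Q$. Define
\[
G(x)=\E_{t_1,\dots,t_R}\int_Qw\,{\rm sgn}(Df)\tanh(Dx/\tau).
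\]
For $P\in\cP$ put $k=\min(1,|x-x'-P|/\tau)$. Since $\E\,k(t_i)\le C\kappa^{-2}|Q|^{-1}\int_Qwk$, we get
\[
|G(x)-G(x')|\le2\int_Qwk+C\kappa^{1-R}|Q|\sum_i\E\,k(t_i)\le C\kappa^{-R-1}\int_Qwk .
\]

The operator $D$ annihilates the terms of $Z$ of level less than $j(Q)$. Hence, for fixed $t,t_1,\dots,t_R$, the variable $W=DZ(t)/\tau$ is centered normal with standard deviation at most $C\kappa^{1-R}$. The function $a\mapsto\E\tanh(W+a)$ is odd and increasing. On $[0,1]$ its derivative is at least $\tanh'(2)\,\Prob\{|W|\le1\}\ge c\kappa^{R-1}$. Therefore
\[
\Delta(G)\ge c\kappa^{R-1}\,\E_{t_1,\dots,t_R}\int_Qw\min(1,|Df|/\tau)\ge c\kappa^{R-1}\rho_{Q,w,\tau}(f).
\]
Now divide $G$ by $C\kappa^{-R-1}$. For the root take $Dx=x$.
\eop

Adding the tests of Lemma \ref{L5} over $n$ levels would multiply the Lipschitz constant by $n$. The next lemma avoids this loss for two separated ranges of levels. On a cell of intermediate size, the difference of two typical curves is nearly a polynomial. If that polynomial is small, the coarse test hardly notices it. If it is large, the curves differ on most of the cell, while the fine test moves by little more than its own gain. The weight left for the coarse test is therefore reduced essentially only by the gain already obtained.

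\begin{lem}\label{L6}
Put $\gamma=\min\{1/4,H/(4R+4)\}$. There is a constant $d_0$ such that the following holds for every integer $d\ge d_0$, with $\eta=2^{-\gamma d}$. Let $a\le b'<a'\le b$ be levels with $a'-b'\ge2d$ and $b-a\le2^{\gamma d/2}$. Let $Q$ be a cell of level $a$, and let $w$ be a weight with $\int_Qw\ge2^{-b}/6$. Write $Q'$ and $Q''$ for the subcells of $Q$ of levels $b'+d$ and $a'$. Then there are a weight $w'\le w$ and numbers $M(Q')\ge\sum_{Q''\subset Q'}T(Q'',w,\tau_b)$ such that
\begin{align}
\int_{Q'}(w-w')&\le2M(Q')+4\eta|Q'|\quad\mbox{for every }Q',\label{G1}\\
T(Q,w,\tau_b)&\ge(1-4\eta)\Big\{T(Q,w',\tau_{b'})+\sum_{Q'}M(Q')\Big\}.\label{G2}
\end{align}
\end{lem}
\pf{LEMMA \ref{L6}}
Put $m=b'+d$ and $N=2^{dH/2}\tau_m$, so that $\tau_b\le N\le\eta^{2R+2}\tau_{b'}$. Write $\rho=\rho_{Q,w,\tau_b}$.

{\it Step 1: typical curves.} Let $G^0_{Q'}$ be the sum of optimal $(Q'',w,\tau_b)$-tests over $Q''\subset Q'$. Let $\cC$ be the set of $z\in L^2$ such that, for every $Q'$, the function $z$ is within $N$ of an element of $\cP$ almost everywhere on $Q'$, and
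\[
|G^0_{Q'}(z)-\E G^0_{Q'}(Z)|\le\eta|Q'|,\qquad|G^0_{Q'}(z+f)-\E G^0_{Q'}(Z+f)|\le\eta|Q'| .
\]
On $Q'$, the sum of the terms of $Z$ of level at least $m$ is bounded by $C\tau_m\sum_{r\ge0}2^{-rH}\xi_r^*$. Here $\xi_r^*$ is the largest absolute value among the at most $R2^r$ coefficients of level $m+r$ in $Q'$. The last sum has bounded mean and is a $C$-Lipschitz function of the coefficients. So the first requirement fails on $Q'$ with probability at most $C\exp(-c2^{dH})$.

Also, $\sum_{Q''\subset Q'}|Q''|^2\le3\cdot2^{-d}|Q'|^2$. By Hoeffding's inequality, the other two requirements fail on $Q'$ with probability at most $4\exp(-2\eta^22^d/3)$. Hence
\begin{equation}\label{p}
p:=\Prob\{Z\notin\cC\}\le C\,2^{b-a}\exp(-c2^{\gamma d}).
\end{equation}

{\it Step 2: the fine tests.} Put
\[
\beta(Q')=\inf_{P\in\cP}\int_{Q'}w\,1\{|f-P|>3N\},\qquad M(Q')=\max\{\Delta(G^0_{Q'}),\beta(Q')\}.
\]
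If $M(Q')=\Delta(G^0_{Q'})$, let $G_{Q'}=G^0_{Q'}$. Otherwise let
\[
G_{Q'}(x)=\min\Big\{\beta(Q'),\ \inf_{P\in\cP}\int_{Q'}w\,\min\big(1,(|x-P|/N-1)_+\big)\Big\}.
\]
The latter is a $(Q',w,\tau_b)$-test because $N\ge\tau_b$. It equals $0$ on $\cC$ and $\beta(Q')$ on $\cC+f$. In both cases, therefore, $G_{Q'}$ is a $(Q',w,\tau_b)$-test with gain at least $(1-2p)M(Q')$. Its oscillation on the set $\cC^*=\cC\cup(\cC+f)$ is at most $M(Q')+2\eta|Q'|$.

{\it Step 3: the new weight.} On each $Q'$ choose $P_{Q'}\in\cP$ such that the set $A_{Q'}=\{t\in Q':|f-P_{Q'}|\le3N\}$ satisfies $\int_{Q'\setminus A_{Q'}}w\le\beta(Q')+\eta|Q'|$. On $Q'$, let $w'$ be a constant multiple of $w1_{A_{Q'}}$ such that
\[
\int_{Q'}w'=\Big(\int_{A_{Q'}}w-M(Q')-3\eta|Q'|\Big)_+ .
\]
This gives (\ref{G1}). Let $G'$ be an optimal $(Q,w',\tau_{b'})$-test, and put $F=(G'+\sum_{Q'}G_{Q'})/(1+\eta)$. Both $G'$ and $\sum_{Q'}G_{Q'}$ are 1-Lipschitz for $\rho$, so $F$ is 2-Lipschitz on $L^2$.

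{\it Step 4: $F$ is 1-Lipschitz on $\cC^*$.} Let $x,x'\in\cC^*$, $P\in\cP$ and $y=x-x'-P$. It suffices to show that, for each $Q'$,
\begin{equation}\label{key}
\int_{Q'}w'\min(1,|y|/\tau_{b'})+|G_{Q'}(x)-G_{Q'}(x')|\le(1+\eta)\int_{Q'}w\min(1,|y|/\tau_b),
\end{equation}
for we can then sum over $Q'$ and minimize over $P$. The second term on the left is always at most the integral on the right, so we may assume that $\int_{Q'}w'>0$. By the definitions of $\cC$ and $A_{Q'}$, there is $P'\in\cP$ with $|y-P'|\le5N$ almost everywhere on $A_{Q'}$.

Suppose first that $\sup_{Q'}|P'|\le\eta\tau_{b'}/2$. For large $d_0$ we then have $|y|\le\eta\tau_{b'}$ on $A_{Q'}$. Since $\tau_b\le\eta\tau_{b'}$, it follows that $|y|/\tau_{b'}\le\eta\min(1,|y|/\tau_b)$ on $A_{Q'}$, and (\ref{key}) holds.

Suppose next that $\sup_{Q'}|P'|>\eta\tau_{b'}/2$. By (F1), the set $\{t\in Q':|P'|\le6N\}$ has measure at most $C\eta^2|Q'|\le\eta|Q'|$. On the rest of $A_{Q'}$ we have $|y|\ge N\ge\tau_b$. Hence
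\[
\int_{Q'}w\min(1,|y|/\tau_b)\ge\int_{A_{Q'}}w-\eta|Q'|=\int_{Q'}w'+M(Q')+2\eta|Q'| ,
\]
and (\ref{key}) follows from the oscillation bound of Step 2.

{\it Step 5: extension.} Following McShane (1934), put $\widetilde F(x)=\inf_{x'\in\cC^*}\{F(x')+\rho(x-x')\}$. This is a $(Q,w,\tau_b)$-test that equals $F$ on $\cC^*$. The difference $\widetilde F-F$ is 3-Lipschitz, and it vanishes at both $Z$ and $Z+f$ when $Z\in\cC$. Thus
\[
T(Q,w,\tau_b)\ge\Delta(\widetilde F)\ge\Delta(F)-3p\,\rho(f).
\]
By Lemma \ref{L5} with $\kappa=2^{a-b}/6$,
\[
\rho(f)\le2^{(b-a)H}\rho_{Q,w,\tau_a}(f)\le C\,2^{(b-a)(H+2R)}\,T(Q,w,\tau_b).
\]
Since $b-a\le2^{\gamma d/2}$, the bound (\ref{p}) shows that $3p\,\rho(f)\le\eta\,T(Q,w,\tau_b)$ and $2p\le\eta$ when $d_0$ is large. So (\ref{G2}) holds with the factor $(1-\eta)/(1+\eta)^2\ge1-4\eta$.
\eop

\begin{lem}\label{L7}
For a cell $Q$ of the grid, let $V_Q$ be the sum of $u_{Q'}1_{Q'}$ over $Q$ and all its descendants. For some $\tau>0$ there is a $(Q,1,\tau)$-test $G_Q$ with
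\[
\Delta(G_Q)\ge c\int_Q\min(1,V_Q).
\]
In particular, $|G_Q(x)-G_Q(x')|\le|Q\cap\{x\ne x'\}|$.
\end{lem}
\pf{LEMMA \ref{L7}}
We apply Lemma \ref{L6} along a Cantor-type set of levels of positive density. For an integer $d\ge d_0$, put $d_k=(k+1)d$ and $\eta_k=2^{-\gamma d_k}$. Define
\[
\cJ_0=\{0\},\qquad\ell_k=\max\cJ_k,\qquad\cJ_{k+1}=\cJ_k\cup(\cJ_k+\ell_k+2d_k).
\]
Then $\cJ_k$ has $2^k$ elements. Since $\ell_{k+1}=2\ell_k+2d_k$, we have $\ell_k\le4d\,2^k$. Fix $d$ so large that $\ell_{k+1}\le2^{\gamma d_k/2}$ for all $k$ and $4\sum_k\eta_k\le\lambda/2$. With a small constant $c_0\le1/2$, put
\[
\theta_0=1-\lambda,\qquad\theta_{k+1}=\theta_k+4\eta_k,\qquad c_{k+1}=(1-4\eta_k)c_k ,
\]
so that $\theta_k\le1-\lambda/2$ and $c_k\ge c_0/2$. Let $v_j$ be the function equal to $\min(1,u_{Q'})$ on each cell $Q'$ of level $j$. For a finite set $J$ of levels put $U_J=1-\prod_{j\in J}(1-v_j)$.

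We claim the following. If $J$ is a nonempty set of levels contained in a translate of $\cJ_k$, with $a=\min J$ and $b=\max J$, then for every cell $Q$ of level $a$ and every weight $w$,
\begin{equation}\label{ind}
T(Q,w,\tau_b)\ge c_k\int_Q(w-\theta_k)\,U_J .
\end{equation}
In proving this we may assume that the right side is positive. Since $U_J$ is constant on the cells of level $b$, the mean of $w$ then exceeds $1/2$ on one of them, and so $\int_Qw\ge2^{-b}/6$. For $k=0$ the claim follows from (\ref{rho}) and Lemma \ref{L5} with $\kappa=1/2$.

Assume the claim for $k$, and let $J$ lie in a translate of $\cJ_{k+1}$. Split $J$ into its lower part $J_1$ and its upper part $J_2$, each contained in a translate of $\cJ_k$. If one of them is empty, the claim for $k$ applies directly. Otherwise apply Lemma \ref{L6} with $d_k$, $b'=\max J_1$ and $a'=\min J_2$. The function $U_{J_1}$ has a constant value $U_{J_1}(Q')\in[0,1]$ on each cell $Q'$ of that lemma. The induction hypothesis, (\ref{G1}) and $2c_k\le1$ give
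\begin{align*}
T(Q,w',\tau_{b'})&\ge c_k\int_Q(w'-\theta_k)U_{J_1}\ge c_k\int_Q(w-\theta_{k+1})U_{J_1}-\sum_{Q'}U_{J_1}(Q')M(Q'),\\
M(Q')&\ge c_k\int_{Q'}(w-\theta_{k+1})U_{J_2}.
\end{align*}
Since $U_J=U_{J_1}+(1-U_{J_1})U_{J_2}$, the expression in braces in (\ref{G2}) is at least $c_k\int_Q(w-\theta_{k+1})U_J$. This proves (\ref{ind}).

Now let $Q$ have level $j_0$, let $n\ge0$, and choose $k$ with $2^k\ge n+1$. Let $J=(i+\cJ_k)\cap[j_0,j_0+n]$, where $i$ is a uniform integer in $[j_0-\ell_k,j_0+n]$. Each level in $[j_0,j_0+n]$ belongs to $J$ with probability $2^k/(\ell_k+n+1)\ge1/(4d+1)$. Put $\Sigma_n=\sum_{j=j_0}^{j_0+n}v_j$. Then
\[
U_J\ge\tfrac12\min\Big(1,\sum_{j\in J}v_j\Big)\ge\frac{\sum_{j\in J}v_j}{2\max(1,\Sigma_n)} .
\]
Summing (\ref{ind}), with $w=1$, over the subcells of $Q$ of level $\min J$ gives $T(Q,1,\tau_{j_0+n})\ge c\int_QU_J$. This is trivially true when $J$ is empty. Averaging over $i$ yields
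\[
T(Q,1,\tau_{j_0+n})\ge c\int_Q\min(1,\Sigma_n).
\]
The last integral increases to $\int_Q\min(1,V_Q)$, so it remains to take $n$ large.
\eop

\begin{lem}\label{L8}
For every $\mu\ge1$ there is a bounded continuous functional $G$ with
\[
|G(x)-G(x')|\le\mu|\{x\ne x'\}|,\qquad\max\big\{\E e^{G(X)},\ \E e^{-G(X+f)}\big\}\le e^{-c\Psi_\mu}.
\]
\end{lem}
\pf{LEMMA \ref{L8}}
It suffices to find, for one of the grids, a functional $F$ with the following properties: it is $C\mu$-Lipschitz for the Hamming distance $|\{x\ne x'\}|$; its gain is at least $c\Psi_\mu$; and $F(Z)$ and $F(Z+f)$ are sub-Gaussian with variance parameter $C\Delta(F)$. Indeed, center $F$ so that its two means are $\mp\Delta(F)/2$. Then $\E e^{\theta F(Z)}$ and $\E e^{-\theta F(Z+f)}$ are at most $\exp\{(C\theta^2-\theta/2)\Delta(F)\}$. By Jensen's inequality we may take $G=\theta\bar F$, with $\theta$ a small constant.

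We begin with a general construction. Let $Q$ have level $j$ and let $0<v\le u_Q$. By (\ref{rho}) and Lemma \ref{L5}, there is a $(Q,1,(1+v)\tau_j)$-test with gain at least $c|Q|v/(1+v)$. Multiplying it by $v(1+v)/|Q|$ gives a functional $F_{Q,v}$ with
\[
\Delta(F_{Q,v})\ge cv^2,\qquad
|F_{Q,v}(x)-F_{Q,v}(x')|\le\frac v{|Q|}\inf_{P\in\cP}\int_Q\min\big(1+v,\,|x-x'-P|/\tau_j\big).
\]
Let $F=\sum_QF_{Q,v_Q}$ be a finite sum over distinct cells of one grid. Its gain is at least $c\sum v_Q^2$. Its Hamming Lipschitz constant is at most
\begin{equation}\label{lip}
3\,\sup_t\sum_{Q\ni t}2^{j(Q)}v_Q(1+v_Q).
\end{equation}
If the coefficients of $Z$ are changed by a vector $\zeta=(\zeta_{Q'})$, then $F(Z)$ and $F(Z+f)$ change by at most
\[
C\sum_{r\ge0}2^{-rH}\sum_Qv_Q\Big(\sum_{Q'\subset Q,\ j(Q')=j(Q)+r}|\zeta_{Q'}|^2\Big)^{1/2}\le C\Big(\sum_Qv_Q^2\Big)^{1/2}\|\zeta\|_{\ell^2}.
\]
Here we used the Cauchy--Schwarz inequality and the fact that, for fixed $r$, each $Q'$ arises from at most one $Q$. So both variables are sub-Gaussian with variance parameter $C\sum v_Q^2$.

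Writing $j=j(Q)$, divide the cells of each grid into three classes:
\[
\mbox{(a) } u_Q\le\min(1,\mu2^{-j});\qquad
\mbox{(b) } 2^j\le\mu,\ u_Q>1;\qquad
\mbox{(c) } 2^j>\mu,\ u_Q>\mu2^{-j}.
\]
The root forms a seventh class. Let $\Psi'$ be defined like $\Psi_\mu$, but with the sum restricted to one class. For some class, $\Psi'\ge\Psi_\mu/7$. We treat the possibilities in turn. Whenever a selected family below is infinite, replace it by a finite subfamily that carries half of the relevant sum.

{\it The root.} Take $v=\min(u_Q,\sqrt\mu)$. Then $v^2\ge\Psi'$ and $v(1+v)\le2\mu$. The construction above applies with $\cP$ replaced by $\{0\}$.

{\it Class (a).} Here $\Psi'\le\sum u_Q^2$. For each integer $k$, select the maximal cells among those of the class with $2^{k-1}<2^ju_Q\le2^k$, and put $v_Q=u_Q$ for the selected cells. Each point lies in at most one selected cell for each $k$, and only values with $2^{k-1}<\mu$ occur. So (\ref{lip}) is at most $C\mu$. A selected cell $Q$ and its descendants with the same $k$ have
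\[
\sum u_{Q'}^2\le\sum_{i\ge j}2^{i-j}4^{k-i}\le8u_Q^2 .
\]
Hence $\sum v_Q^2\ge\Psi'/8$.

{\it Class (b).} Proceeding by increasing level, let $v_Q$ be the largest number in $[0,u_Q]$ for which the sum of $2^{j(Q')}v_{Q'}^2$, over $Q$ and its ancestors in the class, is at most $\mu$. Then
\[
\sum_Q v_Q^2\ge\int\min\Big(\mu,\sum_Q2^{j(Q)}u_Q^21_Q\Big)\ge\Psi' .
\]
Among the cells containing a given point, those with $v_Q\ge1$ contribute at most $2\mu$ to the sum in (\ref{lip}). At most one has $0<v_Q<1$, and it contributes at most $2\cdot2^j\le2\mu$.

{\it Class (c).} Take $F=\mu\sum_QG_Q$, where $Q$ runs over the maximal cells of the class and $G_Q$ is from Lemma \ref{L7}. These cells are disjoint, so $F$ is $\mu$-Lipschitz. Its gain is at least $c\mu\sum_Q\int_Q\min(1,V_Q)\ge c\Psi'$. Moreover $\Delta(G_Q)\ge c|Q|\min(1,u_Q)\ge c\mu|Q|^2$. By independence and Hoeffding's lemma, the variance parameter is at most $\mu^2\sum|Q|^2\le C\Delta(F)$.
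\eop

\pf{THEOREM \ref{T1}}
The inequality $\underline L\le\overline L$ is immediate. Suppose that $K(f-h)\le c\varepsilon$. Then $f=h+g$ on a set $A$, with $|A^c|+\|g\|_{\cB}\le2c\varepsilon$. If $c$ is small, Lemma \ref{L3}(ii) with $\eta=\varepsilon/2$ gives a mechanism in $\mathcal M_\varepsilon$ with $L^*\ge\frac18\exp(-\|h\|_{\cH}^2/2)$. Optimizing over $h$ proves the lower bound in (i). Taking the $h$ of Lemma \ref{L2}(i) proves the lower bound in (ii).

Let $G$ be as in Lemma \ref{L8}, and let $\Gamma=1\{G(\bchi1_S)>0\}$. Under a mechanism in $\mathcal M_\varepsilon$ we have $|G(\bchi1_S)-G(\bchi)|\le\mu\varepsilon$. By Markov's inequality,
\[
\Prob\{\Gamma\ne Y\}\le\tfrac12\Prob\{G(X)\ge-\mu\varepsilon\}+\tfrac12\Prob\{G(X+f)\le\mu\varepsilon\}\le e^{\mu\varepsilon-c\Psi_\mu}.
\]
This is the upper bound in (ii).

Finally, let $C_2$ be a large constant. If $\Lambda(C_2\varepsilon)<1$, the upper bound in (i) holds because $\overline L\le1/2$. Otherwise $C_2\varepsilon<1$, since $K\le1$. Take any finite $\ell$ with $1\le\ell\le\Lambda(C_2\varepsilon)^2$, and put $\mu=\ell/(C_2\varepsilon)\ge1$. Every $h\in\cH$ satisfies either $\|h\|_{\cH}^2\ge\ell$ or $\mu K(f-h)\ge\ell$. So $\Psi_\mu\ge\ell/C$ by Lemma \ref{L2}(i). Then (ii) gives $\overline L(\varepsilon)\le\exp(\ell/C_2-c'\ell)$, where $c'$ does not depend on $C_2$. Take $C_2=2/c'$ and let $\ell$ increase to $\Lambda(C_2\varepsilon)^2$.
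\eop

\pf{THEOREM \ref{T2}}
(i) For each grid, let $W$ be the set where the sum of $u_Q1_Q$ over that grid diverges. The complement of $E_f$ is the union of these two sets. Each $u_Q$ is finite, so $V_Q=\infty$ on $Q\cap W$. Lemma \ref{L7} therefore gives $\Delta(G_Q)\ge c|Q\cap W|$. For a cell $I$ of the grid and $j\ge j(I)$, put
\[
F_{I,j}=\sum_{Q\subset I,\ j(Q)=j}\{G_Q-\E G_Q(Z)\}.
\]
By independence, $F_{I,j}(Z)$ and $F_{I,j}(Z+f)$ have variances at most $\sum|Q|^2\le2^{-j}$. The same is then true of $\bar F_{I,j}(X)$ and $\bar F_{I,j}(X+f)$. Hence almost surely, for all cells $I$ of both grids,
\[
\lim_j\bar F_{I,j}(X)=0,\qquad\liminf_j\bar F_{I,j}(X+f)\ge c|I\cap W| .
\]
Define $\Gamma=1$ if and only if
\[
\limsup_j\bar F_{I,j}(\bchi1_S)>|I\setminus S|\quad\mbox{for some cell $I$ of either grid.}
\]
We always have $|\bar F_{I,j}(\bchi1_S)-\bar F_{I,j}(\bchi)|\le|I\setminus S|$. So $\Gamma=0$ almost surely on $\{Y=0\}$.

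Suppose that $Y=1$ and $|S\setminus E_f|>0$. Then $|S\cap W|>0$ for one of the grids. By the Lebesgue density theorem, that grid has a cell $I$ with $c|I\cap W|>2|I\setminus S|$. Therefore $\Gamma=1$.

(ii) and (iii) Suppose that $f$ coincides with an element of $\cB$ on a set $A$. By (F2), this element is a finite combination of atoms, which belongs to $\cH$, plus a function of arbitrarily small $\cB$-norm. Lemma \ref{L3}(ii) thus gives, for every $\eta>0$, a mechanism with
\begin{equation}\label{mech}
|A\setminus S|\le\eta\ \mbox{ almost surely},\qquad L^*>0 .
\end{equation}
By (i), this forces $|A\setminus E_f|\le\eta$. So $|A\setminus E_f|=0$, which together with Lemma \ref{L2}(iii) proves (iii).

If $\varepsilon<1-|E_f|$, then $|S\setminus E_f|>0$ under every mechanism in $\mathcal M_\varepsilon$, and (i) applies. If $\varepsilon>1-|E_f|$, Lemma \ref{L2}(iii) provides a set $A$ as above with $|A^c|<\varepsilon$, and (\ref{mech}) gives $\underline L(\varepsilon)>0$. The last assertion follows from (i) and (iii) when $|E_f|=0$, and from (\ref{mech}) with $\eta<|A|$ otherwise.
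\eop

\pf{THEOREM \ref{T3}}
Given a coupling $(X_0,X_1)$ independent of $Y$, take $\bchi=X_Y$ and $S=\{X_0=X_1\}$. The observation is then independent of $Y$, so $m(f)\le\bar d(f)$. Adding $f-g$ to the second curve in Lemma \ref{L3}(i) gives $\bar d(f)\le CK(f)$. Lemma \ref{L2}(ii) gives $K(f)\le C\int\min(1,V)$.

The last integral is at most the sum of the corresponding integrals for the two grids and the root. Apply Lemma \ref{L7} to the level-$0$ cells of a grid, or Lemma \ref{L5} and (\ref{rho}) to the root, according to which of the three is largest. This gives a functional $G$ with $|G(x)-G(x')|\le|\{x\ne x'\}|$ and $\Delta(G)\ge c\int\min(1,V)$. If $L^*=1/2$, then $\bchi1_S$ has the same law in both classes. Consequently
\[
\Delta(G)=\E\bar G(X+f)-\E\bar G(X)\le\E\big[|S^c|\,\big|\,Y=1\big]+\E\big[|S^c|\,\big|\,Y=0\big]=2\,\E|S^c| .
\]
Hence $\int\min(1,V)\le Cm(f)$, which closes the chain of inequalities.
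\eop

\pf{COROLLARY \ref{C1}}
Put $\beta=\alpha-H\le1/2$, so that $u_Q\asymp2^{-j(Q)\beta}$ on both grids. Suppose that $f$ equals some $h\in\cH$ on a set $A$ with $|A|>0$. Consider the cells of the first grid with $|Q\setminus A|\le\lambda|Q|/2$. For such a cell of level $j$, Chebyshev's inequality gives $u_Q^2\le C2^{2js}\int_Q|h-\Pi_jh|^2$. By (F3), the sum of $u_Q^2$ over these cells is finite. But by the density theorem there are at least $|A|2^{j-1}$ of them at every large level $j$, and each has $u_Q^2\ge c2^{-j}$. This contradiction proves (\ref{CM}).

If $\beta\le0$, then $V\equiv\infty$ and Theorem \ref{T2}(i) applies. If $0<\beta<1/2$, then for large $\mu$,
\[
\Psi_\mu\asymp\sum_{j\ge0}\min\big(2^{j(1-2\beta)},\mu2^{-j\beta}\big)\asymp\mu^{(1-2\beta)/(1-\beta)} .
\]
Apply Theorem \ref{T1}(ii), taking $\mu$ to be a small multiple of $\varepsilon^{-(1-\beta)/\beta}$ for the upper bound and a large multiple for the lower bound. In both cases $\Psi_\mu\asymp\varepsilon^{2-1/\beta}$. If $\beta=1/2$, then $\Psi_\mu\asymp\log\mu$. Take $\mu=1/\varepsilon$ for the upper bound and $\mu=1/\varepsilon^2$ for the lower bound.
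\eop

To verify Example (B), note that the series of Lemma \ref{L1} converges everywhere when $f$ is continuous. Let $h$ consist of its terms of level at most $n$, and let $g=f-h$. Then $\|h\|_{\cH}^2\le C2^{n(1-2\beta)}$. The chain of couplings in Lemma \ref{L3}(i) changes the value at any given point with probability at most $C2^{-n\beta}$. Choose the least $n$ for which this is at most $\varepsilon/4$. The proof of Lemma \ref{L3}(ii), applied to the $J$ recorded values with normalized counting measure, now gives the stated bound.

\vspace{4mm}\noindent{\bf References}
\begin{description}
\item[\rm Berrendero, J.R.,] Cuevas, A., Torrecilla, J.L., 2018. On the use of reproducing kernel Hilbert spaces in functional classification. J. Am. Stat. Assoc. 113, 1210--1218.
\item[\rm Bhagoji, A.N.,] Cullina, D., Mittal, P., 2019. Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272.
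\item[\rm Biau, G.,] Bunea, F., Wegkamp, M.H., 2005. Functional classification in Hilbert spaces. IEEE Trans. Inform. Theory 51, 2163--2172.
\item[\rm Bogachev, V.I.,] 1998. Gaussian Measures. American Mathematical Society, Providence.
\item[\rm Boucheron, S.,] Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.
\item[\rm Bugni, F.,] 2012. Specification test for missing functional data. Economet. Theor. 28, 959--1002.
\item[\rm Delaigle, A.,] Hall, P., 2012. Achieving near perfect classification for functional data. J. R. Stat. Soc. B 74, 267--286.
\item[\rm Delaigle, A.,] Hall, P., 2013. Classification using censored functional data. J. Am. Stat. Assoc. 108, 1269--1283.
\item[\rm Delgosha, P.,] Hassani, H., Pedarsani, R., 2021. Robust classification under $\ell_0$ attack for the Gaussian mixture model. arXiv:2104.02189.
\item[\rm DeVore, R.A.,] Lorentz, G.G., 1993. Constructive Approximation. Springer, Berlin.
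\item[\rm Frazier, M.,] Jawerth, B., 1985. Decomposition of Besov spaces. Indiana Univ. Math. J. 34, 777--799.
\item[\rm Kraus, D.,] Stefanucci, M., 2019. Classification of functional fragments by regularized linear classifiers with domain selection. Biometrika 106, 161--180.
\item[\rm Ma, T.,] Verchand, K.A., Berrett, T.B., Wang, T., Samworth, R.J., 2024. Estimation beyond missing (completely) at random. arXiv:2410.10704.
\item[\rm McShane, E.J.,] 1934. Extension of range of functions. Bull. Amer. Math. Soc. 40, 837--842.
\item[\rm Mojirsheibani, M.,] Nguyen, M.-N., Shaw, C., 2018. Statistical classification for partially observed functional data via filtering. arXiv:1810.07240.
\item[\rm Mojirsheibani, M.,] Shaw, C., 2018. Classification with incomplete functional covariates. Stat. Probab. Lett. 139, 40--46.
\item[\rm Pydi, M.S.,] Jog, V., 2019. Adversarial risk via optimal transport and optimal couplings. arXiv:1912.02794.
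\item[\rm Sell, T.,] Berrett, T.B., Cannings, T.I., 2024. Nonparametric classification with missing data. Ann. Statist. 52, 1178--1200.
\item[\rm Str\"omberg, J.-O.,] 1979. Bounded mean oscillation with Orlicz norms and duality of Hardy spaces. Indiana Univ. Math. J. 28, 511--544.
\item[\rm Triebel, H.,] 1997. Fractals and Spectra. Birkh\"auser, Basel.
\end{description}
\end{document}
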